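# Short Proofs for Descent with Misaligned Gradients and Hidden Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhaskara, Cutkosky, Kumar, and Purohit (2025) established convergence rates for stochastic descent in three settings: gradients distorted by a slowly varying matrix, gradients that only correlate with the true ones, and hidden convexity. We give short, self-contained proofs of all three theorems for the original algorithms and parameters. Each proof iterates a single one-step inequality. The bounds are at least as strong as the original ones, and the second loses its logarithmic factor. As a by-product, we obtain an $O(\epsilon^{-2})$ algorithm under hidden convexity, which answers a question from that paper.

## 1 Introduction

The textbook analysis of stochastic gradient descent (SGD) takes a few lines, but it needs unbiased gradients. Preconditioning, compression, and reparameterization all distort the expected gradient. Bhaskara et al. (2025), henceforth BCKP, showed that descent can still reach the optimum under such distortions.

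Their results are Theorems 3.2, 4.4, and 5.4 of that paper. The first leads the abstract and each of the other two is called a main result, so we prove all three. The original proofs use nine lemmas and an online-to-batch theorem. We invoke none of these, and we prove the few facts that we retain.

For the first two theorems, we know of no proofs besides the original ones. The closest work to our treatment of the second concerns unbiased oracles: stochastic Frank–Wolfe (Hazan and Luo, 2016) and normalized descent with weight decay (Kovalev, 2025; Pethick et al., 2025).

For non-smooth hidden convex problems, Fatkhullin et al. (2023) obtain complexity $\tilde O(\epsilon^{-3})$ on a bounded domain. They compare SGD with the proximal point method, and their bound is on the Moreau envelope. Fatkhullin et al. (2025) analyze an inexact proximal point method. We borrow the comparison point used in these works, but need neither envelopes nor proximal maps.

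**Contributions.** The proofs become simpler as follows.

(I) MATRIX-TRANSFORMED GRADIENTS: One potential function carries the argument. A one-line identity replaces the matrix-norm projections and their Lagrange multiplier analysis, and the oracle is never split into mean and noise. Of our three proofs, this one stays closest to the original.

(II) GENERAL MISALIGNED GRADIENTS: The correction step of BCKP is a nonnegative weight decay, and one inequality handles every such decay. This removes the case distinctions on the size of the noise and on the sign of $\langle\nabla f(x),x\rangle$. It also shows that ordinary weight decay can replace the correction step, with a better bound.

(III) HIDDEN CONVEXITY: BCKP distinguish rounds that make progress from rounds that start near a local optimum, and then pass from local to global optimality. We show that every round contracts the error up to a fixed additive term, so both steps disappear.

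**Organization.** Section 2 fixes notation. Sections 3, 4, and 5 treat the three settings and can be read independently. Appendix A proves the faster rate for hidden convexity, which the other proofs do not use.

## 2 Notation and Preliminaries

The function $f:\mathbb R^d\to\mathbb R$ has a minimizer $x_\star$ with $\|x_\star\|\le R$. Norms without a subscript are Euclidean for vectors and operator norms for matrices. For a convex function, $\nabla$ denotes a chosen subgradient. We write
$$\Delta(x)=f(x)-f(x_\star),\qquad \Delta_t=\Delta(x_t),\qquad g_t=\nabla f(x_t).$$
Each oracle call $h(x)$ uses fresh randomness and satisfies $\|h(x)\|\le H$. The expectation $\mathbb E_t$ conditions on everything before the calls of step $t$. The map $\Pi_D$ is the Euclidean projection onto $\{\|x\|\le D\}$. Also, $[z]_-=\min(z,0)$ and $\mathcal H_N=\sum_{t\le N}1/t$. The parameters $\alpha,\beta,\rho$ are local to each section.

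## 3 Matrix-Transformed Gradients

**(A1) Oracle & Assumptions.** The function $f$ is convex and $H$-Lipschitz, and $\mathbb E[h(x)]=A(x)\nabla f(x)$. Each $A(x)$ is symmetric with eigenvalues in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and $\|A(x)^{-1}-A(y)^{-1}\|\le\rho\|x-y\|$.

**Algorithm 1 (BCKP).** Start from $x_1=z_1=0$. At step $t$, set
$$h_t=h(x_t),\qquad z_{t+1}=\Pi_D[z_t-\eta h_t],\qquad x_{t+1}=\frac{z_1+\dots+z_{t+1}}{t+1}.$$

**Overview of Techniques.** We use the usual potential for iterate averaging (see, e.g., Sebbouh et al., 2021). Inequality (1) below is the step behind the conversion of Cutkosky (2019). From BCKP we take the norm induced by $A(x_t)^{-1}$ and the observation that averaging makes it change slowly.

**Theorem 3.1.** *Assume (A1), and set*
$$D=R\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}},\quad S=\frac{R^2}{2\lambda_{\min}}+4\rho D^3\mathcal H_N,\quad \sigma=\lambda_{\max}+\frac1{\lambda_{\min}},\quad \eta=\frac1H\sqrt{\frac{S}{\sigma N}}.$$
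*Then Algorithm 1 satisfies $\mathbb E[\Delta_N]\le\frac32H\sqrt{S\sigma/N}$.*

Theorem 3.2 of BCKP is this statement with $2$ in place of $\frac32$.

*Proof.* Put $x_0=0$ and $\langle a,b\rangle_t=a^\top A(x_t)^{-1}b$, with norm $\|\cdot\|_t$. Define
$$\Phi_t=t\Delta_t+\frac1{2\eta}\|z_{t+1}-x_\star\|_t^2.$$
Since $z_t=x_t+(t-1)(x_t-x_{t-1})$, convexity gives
$$t\Delta_t-(t-1)\Delta_{t-1}\le\langle g_t,x_t-x_\star\rangle+(t-1)\langle g_t,x_t-x_{t-1}\rangle=\mathbb E_t\langle h_t,z_t-x_\star\rangle_t.\tag{1}$$

Write $z_t-\eta h_t=\tau z_{t+1}$ with $\tau\ge1$, taking $\tau=1$ if the projection is inactive. If $\tau>1$, then $\|z_{t+1}\|_t\ge D/\sqrt{\lambda_{\max}}=R/\sqrt{\lambda_{\min}}\ge\|x_\star\|_t$. In either case,
$$\|\tau z_{t+1}-x_\star\|_t^2-\|z_{t+1}-x_\star\|_t^2=(\tau-1)\big((\tau+1)\|z_{t+1}\|_t^2-2\langle z_{t+1},x_\star\rangle_t\big)\ge0.$$
Expanding $\|z_t-\eta h_t-x_\star\|_t^2$ therefore yields
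$$\|z_{t+1}-x_\star\|_t^2\le\|z_t-x_\star\|_t^2-2\eta\langle h_t,z_t-x_\star\rangle_t+\eta^2\sigma H^2.\tag{2}$$

We have $\|z_t-x_\star\|\le2D$ and $\|x_t-x_{t-1}\|=\|z_t-x_{t-1}\|/t\le2D/t$. Hence $\|z_t-x_\star\|_t^2\le\|z_t-x_\star\|_{t-1}^2+8\rho D^3/t$. Together with (1) and (2), this gives
$$\mathbb E_t[\Phi_t]\le\Phi_{t-1}+\frac{4\rho D^3}{\eta t}+\frac{\eta\sigma H^2}2.$$
Summing, and using $\Phi_0\le R^2/(2\eta\lambda_{\min})$, we get
$$N\,\mathbb E[\Delta_N]\le\frac S\eta+\frac{\eta\sigma H^2N}2=\frac32H\sqrt{S\sigma N}.\qquad\square$$

## 4 General Misaligned Gradients

**(A2) Oracle & Assumptions.** The function $f$ is convex, $H$-Lipschitz, and $L$-smooth, meaning that $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$. For some $\alpha\in(0,1]$ and $\beta>0$, the mean $\xi(x)=\mathbb E[h(x)]$ satisfies
$$\langle\nabla f(x),\xi(x)\rangle\ge\alpha\|\nabla f(x)\|\|\xi(x)\|,\qquad\|\xi(x)\|\ge\beta\|\nabla f(x)\|.$$

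**Algorithm 2.** Start from $x_1=0$. At step $t$, put $s_t=t+1+k$ and $\eta_t=a/s_t$. Let $h_t$ be the average of $\lceil s_t^2\rceil$ calls at $x_t$, and let $\bar h_t=h_t/\|h_t\|$ (or $0$ if $h_t=0$). Set
$$x_{t+1}=(1-c_t)x_t-\eta_t\bar h_t,$$
where $k$, $a$, and $c_t\ge0$ follow one of two rules.

- *Plain rule:* $k=4$, $a=3R/\alpha$, and $c_t=3/s_t$.
- *BCKP rule:* $k=12/\alpha$, $D=12R/\alpha$, and $a=6D/\alpha$. If $\|x_t-\eta_t\bar h_t\|\le D$, then $c_t=0$. Otherwise $c_t=\big(\eta_t^2-\eta_t[\langle\bar h_t,x_t\rangle]_-\big)/\|x_t\|^2$.

The second rule gives exactly Algorithm 2 of BCKP with the parameters of their Theorem 4.4. The first is stochastic Frank–Wolfe on the ball of radius $R/\alpha$. Enlarging the ball by the factor $1/\alpha$ is all it takes to pay for the misalignment.

**Theorem 4.1.** *Assume (A2), and let $Q=aH/\beta+La^2$. Under either rule, $T$ steps use $N$ oracle calls with $T^3/3\le N\le(T+k)^3$, and*
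$$\mathbb E[\Delta_T]\le\frac Q{T+k}\le\frac Q{N^{1/3}}.$$

*Proof.* Fix $t$, drop it from the notation, and write $x^+=x_{t+1}$ and $\xi=\xi(x)$. The triangle inequality gives
$$\big\|\,\|\xi\|\bar h-\xi\,\big\|\le\big|\|\xi\|-\|h\|\big|+\|h-\xi\|\le2\|h-\xi\|.$$
Dividing by $\|\xi\|$ and using (A2), we get $\langle g,\bar h\rangle\ge\alpha\|g\|-2\|h-\xi\|/\beta$. (If $\xi=0$, then $g=0$ and this is trivial.) Convexity gives $\langle g,x\rangle\ge\Delta-R\|g\|$. So, for any $c\ge0$,
$$\langle g,x^+-x\rangle\le-\big[c\Delta+(\alpha\eta-cR)\|g\|\big]+\frac{2\eta}\beta\|h-\xi\|.\tag{3}$$
We check that under each rule the bracket is at least $3\Delta/s$ and $\|x^+-x\|\le2\eta$.

*Plain rule.* Here $\alpha\eta=cR$, so the bracket equals $3\Delta/s$. The point $x^+$ is a convex combination of $x$ and $-R\bar h/\alpha$. Thus all iterates have norm at most $R/\alpha$, and $\|x^+-x\|\le2cR/\alpha=2\eta$.

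*BCKP rule.* We show by induction that $\|x^+\|\le D$, $\|x^+-x\|\le2\eta$, and $c\le4\eta/D$. All three are clear if $\|x-\eta\bar h\|\le D$. Otherwise $r:=\|x\|\ge D/2\ge\eta$, and, as in BCKP, we write
$$x^+=(1-p)x-\eta w,\qquad p=\eta^2/r^2\le1,\qquad w=\bar h-[\langle\bar h,x\rangle]_-\,x/r^2.$$
The vector $w$ is $\bar h$ with any component along $-x$ removed, so $\|w\|\le1$ and $\langle w,x\rangle\ge0$. Hence
$$\|x^+\|^2\le(1-p)^2r^2+pr^2\le r^2,\qquad\|x^+-x\|\le pr+\eta\le2\eta,\qquad c\le2\eta/r\le4\eta/D.$$
Now $cR\le\alpha\eta/3$, so the bracket is at least $\frac23\alpha\eta\|g\|=4D\|g\|/s$. This is at least $3\Delta/s$, because $\Delta\le(D+R)\|g\|$ and $3R\le D$.

*Both rules.* Independence gives $\mathbb E_t\|h-\xi\|\le H/s$. By smoothness and (3),
$$\mathbb E_t[\Delta_{t+1}]\le\Big(1-\frac3s\Big)\Delta_t+\frac{2Q}{s^2}.$$
If $\mathbb E[\Delta_t]\le Q/(s-1)$, it follows that $\mathbb E[\Delta_{t+1}]\le\frac Qs\big(\frac{s-3}{s-1}+\frac2s\big)\le\frac Qs$. The induction starts from $\Delta_1\le LR^2/2\le La^2/(1+k)$.

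Finally, $T^3/3\le N\le T(T+k+2)^2\le(T+k)^3$, where the last step uses AM–GM and $k\ge4$. $\square$

**Comparison with the Original Bound.** The two rules give
$$Q_{\rm BCKP}=\frac{72RH}{\alpha^2\beta}+\frac{5184LR^2}{\alpha^4},\qquad Q_{\rm plain}=\frac{3RH}{\alpha\beta}+\frac{9LR^2}{\alpha^2}.$$
Theorem 4.4 of BCKP asserts the bound $\frac{5200\log T}{N^{1/3}}\big(\frac{RH}{\alpha^2\beta}+\frac{LR^2}{\alpha^4}\big)$, which follows at once for $T\ge3$. It also follows for $T=2$, since then $N\le2(k+4)^2\le(k+2)^3/5$ and $5^{-1/3}<\log2$. At $T=1$ their expression vanishes, so that value must be excluded from their statement.

## 5 Hidden Convexity

**(A3) Oracle & Assumptions.** We have $f=C\circ P$, where $C$ is convex and $H$-Lipschitz, and $P$ is a bijection of $\mathbb R^d$. For some $\alpha,\beta,\rho>0$, its Jacobian satisfies
$$\|J(x)\|\le1/\alpha,\qquad\|J(x)^{-1}\|\le1/\beta,\qquad\|J(x)-J(y)\|\le\rho\|x-y\|.$$
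The oracle has mean $\nabla f(x)=J(x)^\top\nabla C(P(x))$. We know radii $D_1<D_2$ such that $f(x)\le f(y)$ whenever $\|x\|=D_1$ and $\|y\|=D_2$. (BCKP leave the order of the radii implicit.)

Note that $\alpha\beta\le1$, and put $U=3D_2/(\alpha\beta)$. Define the *reset* $\mathcal R(y)$ to be $D_1y/\|y\|$ if $\|y\|\ge D_2$, and $y$ otherwise.

We need three elementary facts. The first is due to Fatkhullin et al. (2023), and the second is the standard weak convexity of a composition.

**Lemma 5.1.** *For all $x,y$ and $\theta\in[0,1]$:*

*(a) The point $w_\theta=P^{-1}((1-\theta)P(x)+\theta P(y))$ satisfies $\|w_\theta-x\|\le\theta\|x-y\|/(\alpha\beta)$ and $f(w_\theta)\le(1-\theta)f(x)+\theta f(y)$.*

*(b) $f(y)-f(x)\le\langle\nabla f(y),y-x\rangle+\frac{\rho H}2\|y-x\|^2$, and $f$ is $H$-Lipschitz.*

*(c) $f(\mathcal R(y))\le f(y)$.*

*Proof.* (a) By the Jacobian bounds, $P$ is $1/\alpha$-Lipschitz and $P^{-1}$ is $1/\beta$-Lipschitz. The second claim is the convexity of $C$.

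(b) We have $f(y)-f(x)\le\langle\nabla C(P(y)),P(y)-P(x)\rangle$. By Taylor's theorem, $P(y)-P(x)$ is within $\frac\rho2\|y-x\|^2$ of $J(y)(y-x)$, which gives the inequality. Since $\|\nabla f\|=\|\mathbb E h\|\le H$, summing it over finer and finer subdivisions of a segment gives the Lipschitz bound.

(c) Suppose $\|y\|\ge D_2$, and take $x=\mathcal R(y)$ in (a). By continuity, $\|w_\theta\|=D_2$ for some $\theta>0$. Then $f(x)\le f(w_\theta)\le(1-\theta)f(x)+\theta f(y)$, so $f(x)\le f(y)$. $\square$

By (c), we may replace $x_\star$ with $\mathcal R(x_\star)$ and assume $\|x_\star\|\le D_2$.

**Algorithm 3 (BCKP).** Let $T_k=2^k$ and $\delta_k=1/(\rho\sqrt{T_k})$. Let $I_1=\lceil2D_2\rho\rceil$, and $I_k=\lceil20D_2/(\alpha\beta\delta_k)\rceil$ for $k\ge2$. Start from $x=0$. In phase $k=1,\dots,K$, repeat the following *round* $I_k$ times.

1. From $y_1=x$, take $T_k$ SGD steps of size $\eta=\delta_k/(H\sqrt{T_k})$, projecting onto the ball of radius $\delta_k$ about $x$.
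2. Draw $\bar y$ uniformly from $y_1,\dots,y_{T_k}$, and replace $x$ with $\mathcal R(\bar y)$.

Return the final point $\hat x$. (We read the index $T_k+1$ in line 18 of the original pseudocode as $I_k+1$.)

**Theorem 5.2.** *Assume (A3), and let $\epsilon_k=3\rho H\delta_k\max(U,\delta_k)$. Then $\mathbb E[\Delta(\hat x)]\le2\epsilon_K$. If $\delta_K\le U$, then with $N=\sum_kI_kT_k$ oracle calls,*
$$\mathbb E[\Delta(\hat x)]\le16HU\Big(\frac{\rho U}N\Big)^{1/3}=O\bigg(\frac{D_2^{4/3}H\rho^{1/3}}{(\alpha\beta)^{4/3}N^{1/3}}\bigg).$$

This is Theorem 5.4 of BCKP. The condition $\delta_K\le U$ always holds for large $K$. It holds for every $K$ when $D_2\ge\alpha\beta/\rho$, which their proof assumes. Some such condition is necessary: for linear $P$ and $K=1$, letting $\rho\to0$ would otherwise make the bound vanish with $N=2$.

*Proof.* Condition on the starting point $x$ of a round in phase $k$, and write $\delta=\delta_k$ and $T=T_k$. Let $w$ be the point of Lemma 5.1(a) for $y=x_\star$ and $\theta=\min(1,\delta/U)$. Since $\|x\|,\|x_\star\|\le D_2$, we have $\|w-x\|\le\delta$ and $\Delta(w)\le(1-\theta)\Delta(x)$.

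As $w$ lies in the ball onto which we project,
$$2\eta\langle h(y_t),y_t-w\rangle\le\|y_t-w\|^2-\|y_{t+1}-w\|^2+\eta^2H^2.$$
Average over $t$ and apply Lemma 5.1(b) with $\|y_t-w\|\le2\delta$ to get
$$\mathbb E[f(\bar y)]-f(w)\le\frac{\delta^2}{2\eta T}+\frac{\eta H^2}2+2\rho H\delta^2=3\rho H\delta^2=\theta\epsilon_k.$$
By Lemma 5.1(c), every round therefore satisfies
$$\mathbb E[\Delta(\mathcal R(\bar y))]\le(1-\theta)\Delta(x)+\theta\epsilon_k.\tag{4}$$

Let $e_k$ be the expected error after phase $k$. For $k\ge2$, either $\theta=1$ or $\theta I_k\ge20/3$, so $(1-\theta)^{I_k}\le1/4$. Iterating (4) gives $e_k\le e_{k-1}/4+\epsilon_k$. Since $e_1\le2HD_2\le\epsilon_1$ and $\epsilon_{k-1}\le2\epsilon_k$, induction gives $e_k\le2\epsilon_k$.

If $\delta_K\le U$, then $I_k\le1+7U/\delta_k\le8U/\delta_K$ for all $k\le K$. Thus $N\le16\rho UT_K^{3/2}$, and $2\epsilon_K=6HU/\sqrt{T_K}\le6HU(16\rho U/N)^{1/3}\le16HU(\rho U/N)^{1/3}$. $\square$

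**A Faster Rate.** In Section 3, the norm in the potential drifts while the target stays fixed. Letting the target drift instead handles hidden convexity with a single loop.

**Theorem 5.3.** *Assume (A3). Let $m=3/(\alpha\beta)$, $\Lambda=1+2\rho U/\beta$, and $\eta_t=\frac{3U}H\sqrt{\Lambda/t}$. Starting from $x_1=v_1=0$, iterate*
$$v_{t+1}=\Pi_U[v_t-\eta_th(x_t)],\qquad x_{t+1}=\mathcal R(x_t)+\frac{v_{t+1}}{t+m}.$$
*Then for every $N\ge1$,*
$$\mathbb E[\Delta_N]\le8HU\sqrt{\frac\Lambda N}+\frac{\rho HU^2\mathcal H_N}{2N}=O(N^{-1/2}).$$

BCKP asked whether this rate is attainable. Because $\Lambda$ contains an extra factor $1/\beta$, Theorem 5.2 can still be better for small $N$. Comparable rates are known under a Hessian compatibility condition on $P$ (Barakat et al., 2026), and for smooth objectives with a locally near-affine $P$ (Tyurin et al., 2026, Table 49). We are not aware of an earlier one under (A3) alone.

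## 6 Conclusion

Each theorem of BCKP follows from a one-step inequality: a potential bound under (A1), and a contraction with an additive error under (A2) and (A3). The potential argument also reaches the rate $N^{-1/2}$ under (A3). We leave open whether that rate is possible under (A2), where the misalignment may change abruptly from point to point.

## References

- A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.
- A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Descent with misaligned gradients and applications to hidden convexity. *ICLR*, 2025.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
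- I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2023.
- I. Fatkhullin, N. He, G. Lan, and F. Wolf. Global solutions to non-convex functional constrained problems with hidden convexity. arXiv:2511.10626, 2025.
- M. A. Hanson. On sufficiency of the Kuhn–Tucker conditions. *J. Math. Anal. Appl.*, 80, 1981.
- E. Hazan and H. Luo. Variance-reduced and projection-free stochastic optimization. *ICML*, 2016.
- D. Kovalev. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645, 2025.
- T. Pethick, W. Xie, K. Antonakopoulos, Z. Zhu, A. Silveti-Falls, and V. Cevher. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529, 2025.
- O. Sebbouh, R. M. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.
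- A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Missing Proof in Section 5

The proof combines three known ideas. Choosing increments by online gradient descent is due to Cutkosky et al. (2023), and regret against a moving comparator to Zinkevich (2003). The second inequality in (5) is invexity in the sense of Hanson (1981). What we add is that the comparator supplied by invexity is Lipschitz in $x$, and so moves slowly.

*Proof of Theorem 5.3.* Since $U/m=D_2$, all iterates lie in the ball $\|x\|\le2D_2$. On this ball, define $u(x)=J(x)^{-1}(P(x_\star)-P(x))$. Then
$$\|u(x)\|\le U,\qquad\Delta(x)\le-\langle\nabla f(x),u(x)\rangle,\qquad\|u(x)-u(y)\|\le\Lambda\|x-y\|.\tag{5}$$
The first inequality follows from the Jacobian bounds, and the second from the convexity of $C$. For the third, note that
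$$J(x)\big(u(x)-u(y)\big)=P(y)-P(x)+\big(J(y)-J(x)\big)u(y).$$
The right side differs from $J(x)(y-x)$ by at most $\frac\rho2\|x-y\|^2+\rho U\|x-y\|\le2\rho U\|x-y\|$. Multiplying by $J(x)^{-1}$ gives the claim.

Write $u_t=u(x_t)$, $h_t=h(x_t)$, and $x_0=0$. Lemma 5.1(b) and (c) give $(t-1+m)(\Delta_t-\Delta_{t-1})\le\langle g_t,v_t\rangle+\rho HU^2/(2t)$. Adding $\Delta_t\le-\langle g_t,u_t\rangle$ yields the analogue of (1):
$$(t+m)\Delta_t-(t-1+m)\Delta_{t-1}\le\mathbb E_t\langle h_t,v_t-u_t\rangle+\frac{\rho HU^2}{2t}.\tag{6}$$

Projecting toward $u_t$ and then using (5) to replace $u_t$ with $u_{t+1}$ gives the analogue of (2):
$$\|v_{t+1}-u_{t+1}\|^2\le\|v_t-u_t\|^2-2\eta_t\langle h_t,v_t-u_t\rangle+\eta_t^2H^2+4\Lambda U\|x_{t+1}-x_t\|.$$
A reset lowers the norm by exactly the distance it moves, so $\|x_{t+1}-x_t\|\le\|x_t\|-\|x_{t+1}\|+2U/t$. Therefore $\Psi_t=\|v_t-u_t\|^2+4\Lambda U\|x_t\|$ satisfies
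$$2\eta_t\langle h_t,v_t-u_t\rangle\le\Psi_t-\Psi_{t+1}+17\Lambda U^2/t.$$

Since $0\le\Psi_t\le8\Lambda U^2$, summation by parts gives $\sum_{t\le N}\sqrt t\,(\Psi_t-\Psi_{t+1})\le8\Lambda U^2\sqrt N$. Using also $\sum_{t\le N}t^{-1/2}\le2\sqrt N$, we obtain
$$\sum_{t=1}^N\langle h_t,v_t-u_t\rangle\le\frac H{6U\sqrt\Lambda}\,(8+34)\Lambda U^2\sqrt N=7HU\sqrt{\Lambda N}.$$
Finally, sum (6) and use $m\Delta_0\le mHD_2=HU$:
$$(N+m)\,\mathbb E[\Delta_N]\le HU+7HU\sqrt{\Lambda N}+\tfrac12\rho HU^2\mathcal H_N.$$
The theorem follows because $\Lambda N\ge1$. $\square$
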